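# The Price of Non-Convexity in High-Dimensional Private ERM: A Local Optimality View

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well Differentially Private Empirical Risk Minimization (DP-ERM) can be solved for smooth non-convex losses over constraint sets of Gaussian width $w$. Utility is measured by the decrease, per unit step size, that the best Frank-Wolfe step of size $\gamma$ could still achieve. This is the Frank-Wolfe gap at $\gamma=0$ and the excess risk at $\gamma=1$. For every step size from $\mathrm{poly}(w)/(n\epsilon)$ to $1$, we show that the minimax utility is
$$\tilde\Theta\Big(\frac{w^{4/3}+\gamma^{1/3}w^{2}}{n\epsilon}\Big).$$
A single private output attains the upper bound for all $\gamma\in[0,1]$. In particular, its Frank-Wolfe gap is $\tilde O(w^{4/3}/(n\epsilon))$, compared with the bound $\tilde O(\sqrt{w/(n\epsilon)})$ of Wang and Xu. The lower bound holds for all $(\epsilon,\delta)$-private algorithms, with no restriction on time or oracle access. Its first term arises on sets where convex losses admit $\tilde O(w/(n\epsilon))$. Thus even local minimization is polynomially harder without convexity.

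## Introduction

Differential privacy (Dwork et al. 2006) limits what a trained model can reveal about any one record. In DP-ERM we are given a dataset $D=(z_1,\dots,z_n)$ and a convex set $\mathcal C\subseteq\mathbb R^p$, and must privately minimize $F(x)=\frac1n\sum_i f(x,z_i)$ over $\mathcal C$. For convex losses the optimal error on the unit ball is of order $\sqrt p/(n\epsilon)$ (Bassily, Smith, and Thakurta 2014). On many other sets, $\sqrt p$ can be replaced by the Gaussian width $w$ (Talwar, Thakurta, and Zhang 2014).

Wang and Xu (2019) asked whether the geometry of $\mathcal C$ helps non-convex losses in the same way. They bounded the Frank-Wolfe gap by $\tilde O(\sqrt{w/(n\epsilon)})$. We use the following measurement, which contains both their gap and the excess risk.

**Definition 1 (Finite-Step Frank-Wolfe Gap).** For $x\in\mathcal C$ and $0<\gamma\le1$, let
$$\mathcal G_\gamma(x)=\frac1\gamma\max_{v\in\mathcal C}\big[F(x)-F(x+\gamma(v-x))\big],\qquad \mathcal G_0(x)=\max_{v\in\mathcal C}\langle\nabla F(x),x-v\rangle .$$

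Here $\mathcal G_0$ is the Frank-Wolfe gap and $\mathcal G_1$ is the excess risk. In between, $\mathcal G_\gamma(x)$ is small when $x$ nearly minimizes $F$ over its neighborhood $x+\gamma(\mathcal C-x)$.

Three questions are left by the earlier work. 1) Can a dimension-free bound decay like $1/n$, as in the convex case? 2) If so, does non-convexity force a worse dependence on the width? 3) How does the cost grow from local to global optimality? Our answers are summarized in **Table 1**.

| Result | Loss | Measurement | Upper bound | Lower bound |
|---|---|---|---|---|
| Wang and Xu 2019 | non-convex | $\mathcal G_0$ | $\sqrt{w/(n\epsilon)}$ | |
| Arora et al. 2023 | non-convex | gradient norm | $(\sqrt p/(n\epsilon))^{2/3}$ | $\sqrt p/(n\epsilon)$ |
| Lowy, Ullman, and Wright 2024 | non-convex | gradient norm | $p^{2/3}/(n\epsilon)$ | |
| Theorem 1 | non-convex | $\mathcal G_0$ | $w^{4/3}/(n\epsilon)$ | |
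| Theorems 1 and 2 | non-convex | $\mathcal G_\gamma$, $\gamma\ge\frac{\mathrm{poly}(w)}{n\epsilon}$ | $\frac{w^{4/3}+\gamma^{1/3}w^2}{n\epsilon}$ | $\frac{w^{4/3}+\gamma^{1/3}w^2}{n\epsilon}$ |
| Theorem 3 | non-convex | $\mathcal G_0$, strict saddles excluded | | $w^{4/3}/(n\epsilon)$ |

Table 1: Bounds under $(\epsilon,\delta)$-privacy for smooth Lipschitz losses, without logarithmic factors.

1. We give an algorithm whose output satisfies $\mathcal G_\gamma=\tilde O((w^{4/3}+\gamma^{1/3}w^2)/(n\epsilon))$ for all $\gamma$ simultaneously (**Theorem 1**).

2. Our main contribution is a matching lower bound (**Theorem 2**). The hard constraint set has a few long axes, used as a workspace, and many short axes, used as a memory. The loss forces a local search to solve many problems in the workspace and to store every answer. The memory is cheap in Gaussian width, but its contents eventually identify a record.

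3. The lower bound $\tilde\Omega(w^{4/3}/(n\epsilon))$ also holds for the ordinary Frank-Wolfe gap of any algorithm that avoids strict saddle points (**Theorem 3**).

These results are information-theoretic. Algorithms 1 and 2 use exhaustive search, and we report no experiments. We do not determine the minimax rate of $\mathcal G_0$ when strict saddles are acceptable outputs. All proofs are in the Supplemental Material at the end.

## Related Work

For non-convex losses, Arora et al. (2023) and Tran and Cutkosky (2022) obtained gradient norm $\tilde O((\sqrt p/(n\epsilon))^{2/3})$ by variance reduction. Ganesh et al. (2023) extended this rate to second-order stationary points. Lowy, Ullman, and Wright (2024) reached $\tilde O(p^{2/3}/(n\epsilon))$ by warm-starting from the exponential mechanism. All of these bounds depend on the dimension. Bassily, Guzmán, and Menart (2021) bounded the population Frank-Wolfe gap over polytopes.

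Our algorithm borrows the warm start of Lowy, Ullman, and Wright, the SPIDER estimator of Fang et al. (2018), and the rule of Ganesh et al. for refreshing it after enough movement. Chaining was used for private query release by Błasiok et al. (2019). Minimality within a fixed radius is a standard notion of approximate local minimum (see Daskalakis, Skoulakis, and Zampetakis 2021), and Definition 1 is an affine-invariant version of it.

The stationarity lower bound of Arora et al. uses convex losses, so it cannot detect a price for non-convexity. For global minimization of non-smooth losses, Ganesh, Thakurta, and Upadhyay (2023) showed that the exponential mechanism is optimal. Our two gadgets adapt the tracing attacks on mean estimation (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015) and on selection (Bafna and Ullman 2017; Steinke and Ullman 2017). Embedding a discrete search in a continuous landscape is familiar from complexity theory (Hubáček and Yogev 2017). The new ingredient is the memory, which repeats a gadget polynomially many times while increasing the width by only a constant factor.

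## Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $B^k$ for the unit ball of $\mathbb R^k$. Throughout, $n\ge3$, $0<\epsilon\le1$, $0<\delta\le1/3$, $w\ge1$, and $\Lambda=\ln n$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute. A tilde hides powers of $\ln n$ and $\ln(1/\delta)$.

**Definition 2 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all $D,D'$ differing in one record.

**Definition 3 (Gaussian Width).** Let $\|\zeta\|_*=\max_{v\in\mathcal C}\langle\zeta,v\rangle$. The width of $\mathcal C$ is $G_{\mathcal C}=\mathbb E\|\zeta\|_*$, where $\zeta\sim\mathcal N(0,I)$.

**Assumption 1.** The set $\mathcal C\subseteq B^p$ is compact, convex and symmetric about the origin, and $G_{\mathcal C}\le w$. For every $z$, the gradient of $f(\cdot,z)$ has norm at most $1$ and is $1$-Lipschitz on $\mathcal C$.

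Wang and Xu require smoothness only of $F$. Our upper bound uses smoothness of each loss, as the variance-reduced methods above do. Our lower bounds hold in either setting.

Since the neighborhoods $x+\gamma(\mathcal C-x)$ are nested and $F$ is smooth,
$$\gamma\,\mathcal G_\gamma(x)\text{ is nondecreasing in }\gamma,\qquad |\mathcal G_\gamma(x)-\mathcal G_0(x)|\le2\gamma. \tag{1}$$

We account for privacy using zero-concentrated differential privacy (zCDP). A $\rho$-zCDP mechanism is said to *cost* $\rho$.

**Lemma 1** (Dwork and Roth 2014; Bun and Steinke 2016; Feldman and Zrnic 2021).

(a) Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $s$ costs $s^2/(2\sigma^2)$.

(b) Given $N$ scores of sensitivity $s$, the exponential mechanism of cost $\rho$ returns one within $2s(\ln N+t)/\sqrt{2\rho}$ of the best, with probability at least $1-e^{-t}$.

(c) If mechanisms and their costs are chosen adaptively, and the costs always sum to at most $\rho$, then the composition costs $\rho$.

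(d) Cost $\rho=\epsilon^2/(9\ln(1/\delta))$ implies $(\epsilon,\delta)$-privacy.

**Lemma 2** (Sudakov's inequality and Gaussian concentration; see Vershynin 2018). Under Assumption 1, $\mathcal C$ contains an $r$-net of size $\exp(O(w^2/r^2))$. If $\zeta\sim\mathcal N(0,\sigma^2I)$, then $\|\zeta\|_*\le\sigma(w+\sqrt{20\Lambda})$ with probability at least $1-n^{-10}$.

## Upper Bounds

Let $\rho$ be as in Lemma 1(d), and let $T=\lceil2\log_2n\rceil$.

### Error Bounded by Excess Risk

We first need a private global minimizer. On a ball of radius $r$, a smooth loss is affine up to an error of $r^2/2$. We release the affine part with Gaussian noise and apply the exponential mechanism only to the remainder. The sensitivity $r^2/n$ then cancels the factor $1/r^2$ in Sudakov's bound.

**Algorithm 1** DP-Chain$(H,\rho_0)$

**Input:** $H(v)=\bar f(v)+\langle u,v\rangle+\text{const}$, where $u$ is public and $\bar f=\frac1n\sum_if_i$. Each $f_i$ depends on the data only through $z_i$, is $1$-smooth, and has $\|\nabla f_i\|\le2$.

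1. Set $\rho'=\rho_0/(2T+1)$, $r_j=2^{-j}$, $\mathcal C_0=\mathcal C$ and $c_0=0$.
2. For $j=0,\dots,T$:
   - Release $g_j=\nabla\bar f(c_j)+\zeta_j$, where $\zeta_j\sim\mathcal N(0,\frac{8}{n^2\rho'}I)$. If $j=T$, leave the loop.
   - Let $H_j(v)=\langle g_j+u,v\rangle+\big[\bar f(v)-\bar f(c_j)-\langle\nabla\bar f(c_j),v-c_j\rangle\big]$.
   - Consider the nonempty pieces $\mathcal C_j\cap(c+r_{j+1}B^p)$, with $c$ in the $r_{j+1}$-net of Lemma 2. Give each piece the score $-\min H_j$ over that piece.
   - Select a piece $\mathcal C_{j+1}$, with center $c_{j+1}$, by the exponential mechanism with cost $\rho'$ and sensitivity $r_j^2/n$.
3. Return a minimizer of $\langle g_T+u,v\rangle$ over $\mathcal C_T$.

**Lemma 3.** For $\rho_0\le1$, Algorithm 1 costs $\rho_0$. With probability at least $1-n^{-8}$, its output $v$ satisfies $H(v)-\min_{\mathcal C}H=O(w^2\Lambda^{5/2}/(n\sqrt{\rho_0}))$.

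### Error Bounded at Every Step Size

After a warm start, little descent remains, which limits the number of successful steps of each size. We try small steps first, so that tests of large steps are run rarely. For a large constant $A$ and $k=0,\dots,T$, put $\gamma_k=2^{-k}$ and
$$\Delta=\frac{Aw^2\Lambda^3}{n\sqrt\rho},\quad \tau_k=\frac\Delta2\big(w^{-2/3}\gamma_k+\gamma_k^{4/3}\big),\quad \rho_k=\frac{\rho\,\tau_k}{12(T+1)\Delta},\quad\sigma^2=\frac{66w^{2/3}}{n^2\rho}.$$

**Algorithm 2** DP-Multiscale-FW$(F)$

1. Set $x=\text{DP-Chain}(F,\rho/3)$, $g=\nabla F(x)+\mathcal N(0,\sigma^2I)$, and $s=U=0$.
2. For $k=T,T-1,\dots,0$, run the following test. Let
$$H(v)=\gamma_k^{-2}\big[F(x+\gamma_k(v-x))-F(x)+\gamma_k\langle g-\nabla F(x),v-x\rangle\big].$$
Compute $v=\text{DP-Chain}(H,\rho_k)$ and $\tilde H=H(v)+\mathcal N(0,\frac8{n^2\rho_k})$. If $\gamma_k^2\tilde H\le-2\tau_k$, go to step 3. If all tests fail, return $x$.
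3. Add $\tau_k$ to $U$. If $U>\Delta$, return $x$.
4. Let $x'=x+\gamma_k(v-x)$ and add $\gamma_k$ to $s$.
   - If $s\ge1$, set $g=\nabla F(x')+\mathcal N(0,\sigma^2I)$ and $s=0$.
   - Otherwise, add $\nabla F(x')-\nabla F(x)+\mathcal N(0,\gamma_k\sigma^2I)$ to $g$.
5. Set $x=x'$ and go to step 2.

**Theorem 1.** Under Assumption 1, Algorithm 2 is $(\epsilon,\delta)$-private. With probability $1-O(1/n)$, its output satisfies, for all $\gamma\in[0,1]$,
$$\mathcal G_\gamma(x)=O\Big(\frac{(w^{4/3}+\gamma^{1/3}w^2)\ln^3n\,\sqrt{\ln(1/\delta)}}{n\epsilon}\Big).$$

**Remark 1.** At $\gamma=0$, this improves on the bound of Wang and Xu once $n\epsilon$ exceeds $w^{5/3}$ by logarithmic factors. It has the form of the bound of Lowy, Ullman, and Wright, with $p$ replaced by $w^2$.

For comparison, we record what known methods give for convex losses on the sets used below.

**Proposition 1.** In addition to Assumption 1, let the losses be convex, and let $\mathcal C$ lie in a centered ellipsoid whose squared semi-axes sum to at most $w^2$. Then some $(\epsilon,\delta)$-private algorithm achieves $\mathcal G_\gamma=\tilde O(w/(n\epsilon))$ for all $\gamma$, with probability at least $2/3$.

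## Lower Bounds

### Optimality of the Rate

**Theorem 2.** There are constants $c,a_0,w_0>0$ with the following property. Suppose that
$$w\ge\max\{w_0,\ln^4n\},\qquad\delta\le\frac1n,\qquad\frac{w^{a_0}}{n\epsilon}\le\gamma\le1 .$$
Then there is a pair $(\mathcal C,f)$ satisfying Assumption 1, in dimension $p=\mathrm{poly}(w)$, such that every $(\epsilon,\delta)$-private algorithm has a dataset on which, with probability at least $0.9$, its output satisfies
$$\mathcal G_\gamma(x)\ge c\,\frac{w^{4/3}+\gamma^{1/3}w^2}{n\epsilon\ln^2n}.$$

**Corollary 1.** In this range, the best bound on $\mathcal G_\gamma$ that can be guaranteed privately with probability $2/3$ under Assumption 1 is $\tilde\Theta((w^{4/3}+\gamma^{1/3}w^2)/(n\epsilon))$.

**Theorem 3.** Let $w\ge\max\{w_0,\ln^4n\}$, $\delta\le1/n$ and $n\epsilon\ge w^{a_0}$. There is a pair $(\mathcal C,f)$ satisfying Assumption 1, with infinitely differentiable losses and $p=O(w^{8/3})$, for which the following holds. Every $(\epsilon,\delta)$-private algorithm has a dataset on which, with probability at least $0.9$, either

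- $\mathcal G_0(x)\ge c\,w^{4/3}/(n\epsilon\ln n)$, or
- $x$ is an interior point of $\mathcal C$ and $\nabla^2F(x)$ has an eigenvalue at most $-w^{-a_0}$.

**Remark 2.** The sets that give the term $w^{4/3}$ are products of three Euclidean balls and satisfy the hypothesis of Proposition 1. So on the same set, convex losses cost $\tilde O(w/(n\epsilon))$ and non-convex losses cost $\tilde\Omega(w^{4/3}/(n\epsilon))$. We have not optimized $a_0$.

### Two Gadgets

Let $d=\lfloor c'w^2\rfloor$ for a small constant $c'$. A gadget is a random problem on which $J$ successive steps of size $1/J$ each make progress.

**Definition 4 (Gadget).** A gadget with parameters $(J,\varsigma,b,\nu)$ consists of a set $W$, finite sets $Y_0=\{0\},Y_1,\dots,Y_J\subseteq W$, and a random $C^\infty$ function $\phi$ drawn from a finite family, such that:

- **(G1)** $W$ is a symmetric convex body in the unit ball, $G_W=O(\sqrt d)$, and $\ln|Y_j|\le b$ for all $j$.
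- **(G2)** $\phi(0)=0$, and the gradient and Hessian of $\phi$ have norm $O(1)$ on $2W$. Also, $\mathbb Ee^{t\phi(y)}\le e^{t^2\varsigma^2/2}$ for $y\in Y_J$ and $t\in\mathbb R$.
- **(G3)** Let $\phi_1,\dots,\phi_m$ be independent copies, with $m\ge d$. With probability $1-O(1/d)$, every $y\in Y_j$ with $j<J$ has a point $y^+\in Y_{j+1}\cap(y+W/J)$ such that $\sum_i(\phi_i(y^+)-\phi_i(y))\ge\nu\sqrt m/J$.

**Lemma 4.** For large $d$, the following gadgets exist.

- For $2\le J\le n$, a *linear gadget* with $W=B^d$, $\varsigma=d^{-1/2}$, $b=2d\Lambda$ and $\nu=1/2$.
- For $2\le J\le d^2$, a *selection gadget* in dimension $Jd$ with $\varsigma=J^{-3/2}$, $b=Jd$ and $\nu=\sqrt d/(20J)$.

We repeat a gadget $\ell$ times, using $m$ informative records. Put
$$h=\varsigma\sqrt{6\ell\Lambda},\qquad m=\Big\lfloor\Big(\frac{(\ell-1)\nu}{5h}\Big)^2\Big\rfloor,\qquad\theta=\frac{\nu\sqrt m}5 .$$
The next table gives our choice of $\ell$ and the resulting orders of magnitude. The selection gadget is used only when $A\le J/\Lambda=O(d)$, for a large constant $A$.

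| Gadget | $\ell$ | $h$ | $\sqrt m$ | $\theta$ |
|---|---|---|---|---|
| linear | $\lfloor d^{1/3}/\Lambda\rfloor$ | $d^{-1/3}$ | $d^{2/3}/\Lambda$ | $d^{2/3}/\Lambda$ |
| selection | $\lfloor(J/\Lambda)^{1/3}\rfloor$ | $J^{-4/3}\Lambda^{1/3}$ | $\sqrt d\,(J/\Lambda)^{2/3}$ | $dJ^{-1/3}\Lambda^{-2/3}$ |

Since $\Lambda\le w^{1/4}$ and $w$ is large, both cases satisfy
$$2\le\ell=O(d^{1/3}),\quad h\le1,\quad m\ge d,\quad h\ell b=O(d),\quad mh\le(\ell-1)\theta. \tag{2}$$

### A Cycle with Memory

A *history* is a sequence $u=(u_1,\dots,u_t)\in Y_J^t$ with $0\le t\le\ell$. We write $uy$ for $u$ followed by $y$.

Assign to each nonempty history a unit vector $s_u\in\mathbb R^{q}$, with $q=O(\ell b)$, and put $s_\emptyset=0$. We require $|\langle s_u,s_{u'}\rangle|\le1/128$ for $u\ne u'$, and orthogonality when the two lengths have opposite parity. Normalized random sign vectors in two orthogonal subspaces have these properties with positive probability, by Hoeffding's inequality.

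Let $\mathcal K=B^\ell\times W\times B^q$. A point $x=(a,y,s)\in2\mathcal K$ consists of a selector $a$, a workspace $y$ and a memory $s$. Fix a nondecreasing $C^\infty$ function $\psi$ that vanishes on $(-\infty,1/4]$ and satisfies $\psi(\lambda)+\psi(1-\lambda)=1$.

A record is a tuple $\Phi=(\phi^1,\dots,\phi^\ell)$ of gadget functions. Write $\Phi(u)=\sum_{j\le|u|}\phi^j(u_j)$, and let $[\cdot]_h$ denote clipping to $[-h,h]$. Define
$$g_\Phi(a,y,s)=-\sum_{t=1}^\ell\psi(a_t)\,\phi^t(y)-\sum_{u\ne\emptyset}\psi(\langle s_u,s\rangle)\,[\Phi(u)]_h. \tag{3}$$
Draw $\Phi_1,\dots,\Phi_m$ with all components independent, and let $S=\sum_ig_{\Phi_i}$.

We next define a finite set $\mathcal S$ of *states*, which does not depend on the data. Each state $\omega$ has a position $Z(\omega)\in\mathcal K$ and a potential $\pi(\omega)$. In the table, $\lambda\in\{0,\frac1J,\dots,\frac{J-1}J\}$, and $e_t$ is the $t$-th basis vector. In the first four rows $|u|=t<\ell$, and in the last row $|u|=\ell$.

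| State | Range of $y$ | $Z(\omega)$ | $\pi(\omega)/\theta$ |
|---|---|---|---|
| select$(u,\lambda)$ | | $(\lambda e_{t+1},\,0,\,s_u)$ | $t-\lambda$ |
| write$(u,\lambda,y)$ | $Y_{\lambda J}$ | $(e_{t+1},\,y,\,s_u)$ | $t-1+4\lambda$ |
| copy$(u,\lambda,y)$ | $Y_J$ | $((1-\lambda)e_{t+1},\,y,\,(1-\lambda)s_u+\lambda s_{uy})$ | $t+3-\lambda$ |
| clear$(u,\lambda,y)$ | $Y_J$ | $(0,\,(1-\lambda)y,\,s_{uy})$ | $t+2-\lambda$ |
| reset$(u,\lambda)$ | | $(0,\,0,\,(1-\lambda)s_u)$ | $(\ell-1)\psi(1-\lambda)+1-\lambda$ |

A state *reveals* $i$ if it is a copy state with $|\Phi_i(u)|>h$ or $|\Phi_i(uy)|>h$. It is *revealing* if it reveals some $i$. Let $\mathcal E$ be the event that the conclusion of (G3) holds for all $\ell$ components, and let $V(\omega)=\pi(\omega)+S(Z(\omega))$.

**Lemma 5.** On $\mathcal E$, every non-revealing state $\omega$ has a state $\omega^+$ with
$$Z(\omega^+)-Z(\omega)\in\tfrac2J\mathcal K\qquad\text{and}\qquad V(\omega^+)\le V(\omega)-\theta/J.$$

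### The Hard Loss Function

At a point of $2\mathcal K$, at most $64$ indices have $a_t\ge1/4$. If $N$ histories have $\langle s_u,s\rangle\ge1/4$, then summing their vectors gives $N/4\le2\sqrt{N+N^2/128}$, so $N\le128$. Hence the first sum in (3) has gradient and Hessian of norm $O(1)$, and the second sum has gradient and Hessian of norm $O(h)$.

Fix a data-independent $M\asymp m$, with $M\ge\theta$, that bounds $\|\nabla S\|$ and $\|\nabla^2S\|$ on $2\mathcal K$. Set $K=36M^2/\theta$ and $\beta=hn\epsilon/K^2$, and define
$$P_\omega(x)=\pi(\omega)+\frac K2\|x-Z(\omega)\|^2,\qquad P=-\frac1\beta\ln\sum_{\omega\in\mathcal S}e^{-\beta P_\omega},\qquad Q=S+P .$$
Let $k=\lfloor1/\epsilon\rfloor$ and $p=\dim\mathcal K$. We will need $n$ to be large enough that
$$\beta\ge\frac{300J(p+\ln|\mathcal S|)}\theta,\qquad n\epsilon\ge\frac Kh,\qquad n\ge100km. \tag{4}$$

**Lemma 6.** Assume (4), and let $\mathcal G^Q_\gamma$ denote the gaps of $Q$ on $2\mathcal K$. There are data-independent maps $\omega_1,\omega_2:2\mathcal K\to\mathcal S$ such that the following hold on $\mathcal E$.

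(a) If $\omega_1(x)$ is not revealing and $\gamma\ge2/J$, then $\mathcal G^Q_\gamma(x)\ge\theta/(2J\gamma)$.

(b) Suppose the gadget is linear, $J\ge800K/\theta$, and $\omega_2(x)$ is not revealing. Then either $\mathcal G_0^Q(x)\ge\theta/8$, or $x$ is interior and $\nabla^2Q(x)$ has an eigenvalue at most $-\Omega(\beta\theta^2/p)$.

Finally, we shrink the memory. Let
$$\mathcal C=\tfrac1{\sqrt3}\big(B^\ell\times W\times\sqrt h\,B^q\big),$$
and let $\mathsf L$ be the blockwise scaling that maps $\mathcal C$ onto $2\mathcal K$. Add a null record $\bot$ with $g_\bot=0$. For a small constant $\kappa$, the loss is
$$f(x,z)=\kappa\Big(g_z(\mathsf Lx)+\frac knP(\mathsf Lx)\Big).$$
The dataset $D$ contains $k$ copies of each $\Phi_i$ and $n-km$ null records. Thus $F=\frac{\kappa k}nQ\circ\mathsf L$.

**Lemma 7.** Assume (4) and $\delta\le1/n$. Then $(\mathcal C,f)$ satisfies Assumption 1. For every $(\epsilon,\delta)$-private $\mathcal A$ and every data-independent map $\omega:2\mathcal K\to\mathcal S$, with probability at least $0.9$ the event $\mathcal E$ holds and $\omega(\mathsf L\mathcal A(D))$ is not revealing.

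## Supplemental Material

### Proof of Lemma 3

The gradient of $\bar f$ has sensitivity $4/n$. On $\mathcal C_j$, the Taylor remainder of each $f_i$ at $c_j$ is at most $r_j^2/2$ in absolute value. So once $g_j$ is released, each score has sensitivity $r_j^2/n$. There are $2T+1$ mechanisms, each of cost $\rho'$.

The function $H_j$ equals $H+\langle\zeta_j,\cdot\rangle$ up to a constant, and the pieces cover $\mathcal C_j$. Apply Lemma 1(b) with $t=10\Lambda$, together with Lemma 2. Outside an event of probability $(2T+1)n^{-10}\le n^{-8}$, for every $j<T$,
$$\min_{\mathcal C_{j+1}}H-\min_{\mathcal C_j}H\le2\|\zeta_j\|_*+O\Big(\frac{r_j^2(w^2/r_{j+1}^2+\Lambda)}{n\sqrt{\rho'}}\Big)=O\Big(\frac{w^2\Lambda}{n\sqrt{\rho'}}\Big).$$
The last step loses at most $2\|\zeta_T\|_*+r_T^2$. Summing over the $O(\Lambda)$ levels proves the claim. ∎

### Proof of Theorem 1

*Privacy.* In step 2, $H$ is a public affine function plus the average of
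$$f_i(v)=\gamma_k^{-2}\big[f(x+\gamma_k(v-x),z_i)-f(x,z_i)-\gamma_k\langle\nabla f(x,z_i),v-x\rangle\big].$$
Each $f_i$ is $1$-smooth, with $\|\nabla f_i\|\le2$ and $|f_i|\le2$. So a test at index $k$ costs $2\rho_k$.

A pass through step 2 that reaches index $k$ is either the last pass or adds at least $\tau_k$ to $U$. There are therefore at most $1+\Delta/\tau_k\le2\Delta/\tau_k$ tests at index $k$. All tests together cost at most $\rho/3$.

Since $\tau_k\ge\frac12\Delta w^{-2/3}\gamma_k$, the executed step sizes sum to at most $2w^{2/3}$. Hence at most $3w^{2/3}$ full gradients are released, each costing $2/(n\sigma)^2$. A gradient difference has sensitivity $4\gamma_k/n$ and costs $8\gamma_k/(n\sigma)^2$. These releases cost at most $22w^{2/3}/(n\sigma)^2=\rho/3$ in total. The warm start costs the remaining $\rho/3$. These bounds hold on every run, so Lemma 1(c) and (d) apply.

*Utility.* We may assume $w\le n$, because $\mathcal G_\gamma\le2$. Generate the noise in $g$ from one i.i.d. sequence of $\mathcal N(0,\gamma_T\sigma^2I)$ vectors, summing the next unused terms whenever noise is needed. Only the first $O(n^3)$ terms are used. At all times, $g-\nabla F(x)$ is a sum of at most $2/\gamma_T$ consecutive terms. By Lemma 2 and a union bound over all such windows, with probability $1-O(1/n)$ we always have
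$$\|g-\nabla F(x)\|_*=O\big(w^{4/3}\sqrt\Lambda/(n\sqrt\rho)\big).$$
For large $A$, it follows that $\gamma_k^2H(v)$ is within $\tau_k/2$ of $F(x+\gamma_k(v-x))-F(x)$ for every $v\in\mathcal C$.

There are $O(n^3)$ tests, and $\rho_k=\Omega(\rho\gamma_k^{4/3}/\Lambda)$. By Lemma 3 and the Gaussian tail bound, with probability $1-O(1/n)$ every test satisfies
$$\gamma_k^2\big(H(v)-\min H\big)+\gamma_k^2|\tilde H-H(v)|=O\Big(\frac{\gamma_k^{4/3}w^2\Lambda^3}{n\sqrt\rho}\Big)\le\frac{\tau_k}2,$$
and the warm start has excess risk at most $\Delta$.

On these events, a successful test finds a step that lowers $F$ by at least $\tau_k$. So $U$ never exceeds $\Delta$, and the algorithm stops only when all tests fail. A failed test implies $\gamma_k\mathcal G_{\gamma_k}(x)\le4\tau_k$. By (1), $\mathcal G_\gamma(x)=O(\Delta(w^{-2/3}+\gamma^{1/3}))$ for all $\gamma\ge\gamma_T$. For smaller $\gamma$, use $\mathcal G_\gamma\le\mathcal G_{\gamma_T}+4\gamma_T$ and $\gamma_T\le n^{-2}\le w^{-2}$. ∎

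### Proof of Proposition 1

Write the ellipsoid as $RB^p$, with $R$ positive definite and $\|R\|_F\le w$. In the variable $R^{-1}x$, run $n^2$ steps of projected gradient descent from the origin, adding $\mathcal N(0,\frac4\rho I)$ to each $\nabla F$. This costs $\rho/2$. The transformed domain lies in the unit ball, and the transformed gradients have second moment at most $5w^2/\rho$. The standard stochastic gradient bound gives expected excess risk at most $\sqrt5\,w/(n\sqrt\rho)$ for the averaged iterate. By Markov's inequality, the excess risk is at most $\Delta'=10w/(n\sqrt\rho)$ with probability at least $3/4$.

Now take at most $n$ Frank-Wolfe steps of size $1/n$, each toward a minimizer of $\langle g,\cdot\rangle$. Maintain $g$ as in Algorithm 2, without refreshing and with $\sigma^2=20/(n^2\rho)$. This costs $\rho/2$. Stop when $\max_v\langle g,x-v\rangle\le A\sqrt\Lambda\,\Delta'$.

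By Lemma 2, all estimated gaps are accurate to $O(\sqrt\Lambda\,\Delta')$, except with probability $(n+1)n^{-10}$. For large $A$, each step then lowers $F$ by more than $\Delta'/n$, so the stopping condition must be met. Finally, convexity gives $\mathcal G_\gamma\le\mathcal G_0$. ∎

### Proof of Lemma 4

*Linear gadget.* Let $\phi(y)=\langle X,y\rangle$, with $X$ uniform on $\{\pm d^{-1/2}\}^d$. Let $Y_j$ be the set of sums of $j$ vectors from $\{\pm1/(J\sqrt d)\}^d$. Then $|Y_j|=(j+1)^d$, and (G1) and (G2) are immediate.

Take $y^+=y+\mathrm{sign}(\sum_iX_i)/(J\sqrt d)$, with $\mathrm{sign}(0)=1$. The gain is $1/J$ times the average of $d$ independent copies of $|\xi_1+\dots+\xi_m|$, where the $\xi_i$ are random signs. By Khintchine's inequality, this average has mean at least $\sqrt{m/2}$. Its variance is at most $m/d$, so Chebyshev's inequality gives (G3).

*Selection gadget.* Let $W=\{(y_1,\dots,y_J)\in(\mathbb R^d)^J:\sum_j\|y_j\|\le1\}$. Its width is at most $\sqrt d+\sqrt{2\ln J}$. By Hoeffding's inequality, there are $N=\lceil e^{d/32}\rceil$ unit vectors $v_1,\dots,v_N\in\mathbb R^d$ at mutual distance at least $1$. With independent random signs $\xi_{jr}$, put
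$$\phi(y)=J^{-2}\sum_{j\le J}\sum_{r\le N}\xi_{jr}\,\psi\big(1-3\|Jy_j-v_r\|^2\big).$$
Let $Y_j$ consist of the points whose first $j$ blocks lie in $\{v_1/J,\dots,v_N/J\}$ and whose other blocks vanish.

Within one block, the bumps have disjoint interiors and vanish at $0$. Each block of the gradient has norm $O(1/J)$, and the Hessian is block diagonal with norm $O(1)$. On $Y_J$, the value $\phi(y)$ is $J^{-2}$ times a sum of $J$ independent signs. This proves (G1) and (G2).

The reverse Chernoff bound (Klein and Young 2015) states that a sum of $m$ random signs is at least $\eta m$ with probability at least $e^{-9\eta^2m/2}$, provided $\eta\le1/2$ and $\eta^2m\ge6$. Take $\eta=\sqrt{d/m}/20$, so that this probability is at least $e^{-d/64}$. Except with probability $J\exp(-e^{d/64})$, every block then has an index $r$ whose $m$ signs sum to at least $\sqrt{md}/20$. Filling the next block with that $v_r/J$ gives (G3). ∎

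### Proof of Lemma 5

Substituting $\lambda=1$ in a row of the state table gives the position and potential of the next row at $\lambda=0$. After *clear* comes *select* with history $uy$, or *reset* if $|uy|=\ell$. After *reset* comes *select* with the empty history.

With these identifications, obtain $\omega^+$ by increasing $\lambda$ by $1/J$. In a write state, also replace $y$ by the point $y^+$ that (G3) provides for component $t+1$. In every case $Z(\omega^+)-Z(\omega)\in\frac2J\mathcal K$.

At these positions, every codeword that does not appear in the memory has inner product at most $1/128$ with it, and so contributes nothing to (3). We check each phase.

- *Select and clear.* The first sum in (3) vanishes, since $y=0$ or $a=0$. The second sum is constant. So $V$ drops by $\theta/J$.
- *Write.* By (G3), $S$ drops by at least $5\theta/J$, while $\pi$ rises by $4\theta/J$.
- *Copy.* No clipping occurs, because $\omega$ is not revealing. Since $s_u\perp s_{uy}$,
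$$-g_{\Phi_i}=\psi(1-\lambda)\big(\phi_i^{t+1}(y)+\Phi_i(u)\big)+\psi(\lambda)\Phi_i(uy)=\Phi_i(uy).$$
So $S$ is constant and $V$ drops by $\theta/J$.
- *Reset.* Here
$$V=\psi(1-\lambda)\Big((\ell-1)\theta-\sum_i[\Phi_i(u)]_h\Big)+\theta(1-\lambda).$$
The term in large parentheses is nonnegative by (2). So $V$ drops by at least $\theta/J$. ∎

### Proof of Lemma 6

Let $Q_\omega=S+P_\omega$ and $\eta=2/J$. Fix $x\in2\mathcal K$ and a non-revealing state $\omega$. Write $Z=Z(\omega)$, $Z^+=Z(\omega^+)$ and $r=\|x-Z\|$. Put
$$v=Z+(Z^+-Z)/\eta\in2\mathcal K,\qquad x'=x+\eta(v-x).$$
Then $x'-Z^+=(1-\eta)(x-Z)$, and hence
$$P_{\omega^+}(x')-P_\omega(x)\le\pi(\omega^+)-\pi(\omega)-\eta Kr^2/2 .$$

Corresponding points of the segments $[x,x']$ and $[Z,Z^+]$ are within distance $r$. The displacements along the two segments differ by $\eta(Z-x)$, and $\|Z^+-Z\|\le\sqrt3\,\eta$. Integrating $\nabla S$ along both segments gives
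$$S(x')-S(x)\le S(Z^+)-S(Z)+3\eta Mr .$$
Now $3Mr-Kr^2/2\le9M^2/(2K)=\theta/8$. Together with Lemma 5, this yields
$$Q_{\omega^+}(x')\le Q_\omega(x)-\frac{3\theta}{4J}. \tag{5}$$

*(a)* Let $\omega_1(x)$ minimize $P_\omega(x)$, with ties broken by a fixed order. By (4),
$$\min_\omega P_\omega-\theta/(4J)\le P\le\min_\omega P_\omega.$$
Applying (5) to $\omega_1(x)$ gives $Q(x')\le Q(x)-\theta/(2J)$. The claim follows because $\gamma\mathcal G^Q_\gamma$ is nondecreasing.

*(b)* Give each state probability proportional to $e^{-\beta P_\omega(x)}$. Let $\bar Z$ and $\Sigma$ be the resulting mean and covariance of $Z(\omega)$. Neither depends on the data, and
$$\nabla Q(x)=\nabla S(x)+K(x-\bar Z),\qquad\nabla^2Q(x)=\nabla^2S(x)+KI-\beta K^2\Sigma. \tag{6}$$

If $x$ is on the boundary of $2\mathcal K$, then $\|x-\bar Z\|\ge1$, since $\bar Z\in\mathcal K$ and $\mathcal K$ is a product of unit balls. The direction $\bar Z-x$ then shows that $\mathcal G_0^Q(x)\ge K-M\ge\theta$. So assume that $x$ is interior, and let $\varrho=\theta/(200K)$.

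First suppose $\operatorname{tr}\Sigma>\varrho^2/2$. Then $\beta K^2\Sigma$ has an eigenvalue at least $\mu=\beta\theta^2/(8\cdot10^4p)$. By (4) and $J\ge800K/\theta$, we have $\mu\ge3K$. Thus $\nabla^2Q(x)$ has an eigenvalue at most $2K-\mu\le-\mu/3$. In this case and the boundary case, $\omega_2(x)$ may be any fixed state.

Now suppose $\operatorname{tr}\Sigma\le\varrho^2/2$. By Markov's inequality, $\|Z(\omega)-\bar Z\|\le\varrho$ with probability at least $1/2$. Also, $P_\omega(x)\le\min_{\omega'}P_{\omega'}(x)+\theta/(4J)$, except with probability $|\mathcal S|e^{-\beta\theta/(4J)}<1/2$. Let $\omega=\omega_2(x)$ be the first state with both properties.

By the second property and (5), $Q_{\omega^+}(x')\le Q_{\omega^+}(x)-\theta/(2J)$. The function $Q_{\omega^+}$ is convex because $K\ge M$. Therefore $\langle\nabla Q_{\omega^+}(x),x-v\rangle\ge\theta/4$. Moreover,
$$\|\nabla Q(x)-\nabla Q_{\omega^+}(x)\|=K\|Z^+-\bar Z\|\le K(\varrho+2\sqrt3/J)\le\theta/100 .$$
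Since $\|x-v\|\le4\sqrt3<7$, we obtain $\mathcal G_0^Q(x)\ge\theta/8$. ∎

### Proof of Lemma 7

The set $\mathcal C$ is symmetric, convex and contained in the unit ball. By (G1) and (2), its width is $O(\sqrt\ell+\sqrt d+\sqrt{hq})=O(\sqrt d)$. This is at most $w$ when $c'$ is small.

The map $\mathsf L$ stretches the memory by $O(h^{-1/2})$ and the other blocks by $O(1)$. The memory term of (3) has derivatives of norm $O(h)$, so $g_z\circ\mathsf L$ has gradient and Hessian of norm $O(1)$. The differentiation in (6) is valid for either gadget and gives $\|\nabla P\|=O(K)$ and $\|\nabla^2P\|=O(K+\beta K^2)$. Hence the gradient and Hessian of $\frac knP\circ\mathsf L$ have norm
$$O\Big(\frac{K+\beta K^2}{hn\epsilon}\Big)=O(1).$$
A small constant $\kappa$ therefore gives Assumption 1.

Fix $i$, and let $D_i$ be $D$ with the $k$ copies of $\Phi_i$ replaced by $\bot$. The state $\omega(\mathsf L\mathcal A(D_i))$ is independent of $\Phi_i$. For a fixed history $u$, (G2) gives
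$$\Pr[|\Phi_i(u)|>h]\le2e^{-h^2/(2\ell\varsigma^2)}=2n^{-3}.$$
So this state reveals $i$ with probability at most $4n^{-3}$.

Condition on all records and apply Definition 2 a total of $k$ times, using $k\epsilon\le1$. After averaging over the records, $\omega(\mathsf L\mathcal A(D))$ reveals $i$ with probability at most $4en^{-3}+ek\delta$. By (4) and $\delta\le1/n$, the sum over $i\le m$ is less than $0.05$. Finally, $\mathcal E$ fails with probability $O(\ell/d)<0.05$. ∎

### Proofs of Theorems 2 and 3

Gaps are invariant under the linear bijection $\mathsf L$, and $k\ge1/(2\epsilon)$. Thus
$$\mathcal G_\gamma(x)\ge\frac\kappa{2n\epsilon}\,\mathcal G_\gamma^Q(\mathsf Lx).$$
We use three choices of gadget:

1. the linear gadget with $J=\lceil2/\gamma\rceil$;
2. if $\gamma\ge w^{-2}$, the selection gadget with $J=\lceil A\Lambda/\gamma\rceil$;
3. the linear gadget with $J=\lceil800K/\theta\rceil$.

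The third choice is well defined because, for the linear gadget, $K$ and $\theta$ do not depend on $J$.

In each case, $m$, $K$, $p$, $\ln|\mathcal S|$, $1/h$ and $1/\theta$ are bounded by fixed powers of $w$. The same is true of $J$ in cases 2 and 3, and $J\le3/\gamma$ in case 1. Since $\beta=hn\epsilon/K^2$, condition (4) and the bound $J\le n$ follow from the hypotheses when $a_0$ is a large enough constant.

By Lemmas 6(a) and 7, with probability at least $0.9$ the output satisfies $\mathcal G_\gamma(x)\ge\kappa\theta/(4n\epsilon J\gamma)$. In cases 1 and 2, respectively, this is
$$\Omega\Big(\frac{w^{4/3}}{n\epsilon\Lambda}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{\gamma^{1/3}w^2}{n\epsilon\Lambda^2}\Big).$$
Use case 1 when $\gamma<w^{-2}$ and case 2 otherwise. Averaging over the random dataset yields a fixed dataset with the same guarantee. This proves Theorem 2, and Corollary 1 follows by combining it with Theorem 1.

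In case 3, Lemmas 6(b) and 7 give the following alternative with probability at least $0.9$. Either $\mathcal G_0(x)=\Omega(w^{4/3}/(n\epsilon\Lambda))$, or $x$ is interior and $\nabla^2F(x)$ has an eigenvalue at most
$$-\Omega\Big(\frac{\beta\theta^2}{n\epsilon p}\Big)=-\Omega\Big(\frac{h\theta^2}{K^2p}\Big)\le-w^{-a_0}.$$
Here we used that all singular values of $\mathsf L$ are at least $1$. The dimension is $O(\ell b)=O(w^{8/3})$. Averaging over the dataset proves Theorem 3.

For the linear gadget, $\mathcal C$ lies in the ellipsoid with $\ell+d$ semi-axes equal to $1$ and $q$ semi-axes equal to $\sqrt h$. Their squares sum to $O(d)$, which is at most $w^2$ when $c'$ is small. This justifies Remark 2. ∎
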